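# Block Rescalings: Symmetries of 2-Layer Networks with Piecewise Linear Activations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ReLU neuron can be rescaled, and flipped at the cost of a linear term, without changing the network function. We ask what becomes of these symmetries when the activation has more than one kink. We show that for every piecewise linear activation with $r$ kinks they act on blocks of $r$ neurons. If the two outer slopes of the activation differ, these block rescalings generate all symmetries of two-layer networks. Saturating activations such as ReLU6 need a more general exchange of blocks, and for rational kinks we determine exactly when exchanges suffice. Finally, for almost every activation with sufficiently many kinks, the block size $r$ is optimal and exchanges are the only symmetries of that size.

## 1 Introduction

Let
$$f_{\mathbf W}(\mathbf x)=\sum_{j=1}^m v_j\,\sigma(\mathsf n_j(\mathbf x))+\mathsf N(\mathbf x),\qquad \mathbf x\in\mathbb R^d,$$
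be a two-layer network of **width** $m$, with affine pre-activations $\mathsf n_j$. As in Petzka, Trimmel and Sminchisescu [10], we allow an affine term $\mathsf N$, the linear neuron. We write $f\equiv f'$ if $f-f'$ is affine.

**Definition 1.** *A piecewise linear activation with kinks $t_1,\dots,t_r$ (pairwise different, $r\ge 1$) and jumps $c_1,\dots,c_r\neq0$ is a function*
$$\sigma(y)\equiv\sum_{i=1}^r c_i\,(y-t_i)_+ .$$
*We denote by $C=\sum_i c_i$ the difference of its two outer slopes.*

A change of weights that preserves the network function is called an **equioutput transformation** [2]. We include transformations that are available only at special weights or that change the width. For ReLU, the classification in [10] uses three of them.

(1) $\pi$ permutes the neurons.

(2) $\rho_\lambda$ rescales a neuron, using $(y)_+=\lambda(y/\lambda)_+$ for $\lambda>0$.

(3) $\psi_-$ flips a neuron and corrects $\mathsf N$, using $(y)_+\equiv(-y)_+$.

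Such transformations limit what can be read off from the weights. For instance, rescaling changes common measures of flatness [4].

It is noted in [10] that the classification carries over to LeakyReLU, which accounts for all activations with one kink. With a second kink, homogeneity is lost and a single neuron can no longer be rescaled. This suggests a question: **can $\rho_\lambda$ and $\psi_-$ be removed by adding kinks, and if not, what do they turn into?**

We show that they cannot be removed. They are the case $r=1$ of an identity between two blocks of $r$ neurons that holds for every piecewise linear activation. Our main results say that this identity is complete and minimal.

- If $C\ne0$, it generates all equioutput transformations. For $C=0$ and rational kinks, we decide when a natural extension of it does so (Theorem 1).
- For almost every activation with $r\ge5000$ kinks, the shortest identity has exactly $2r$ neurons, and we find all identities of that length (Theorem 2). For smaller $r$ we determine the length only up to a factor of two.

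## 2 Known symmetries of activation functions

Irreducible two-layer tanh networks are unique up to permutations and sign flips [12]. Albertini et al. [1] derive such statements from an independence property, which excludes non-trivial linear dependencies between neurons. For ReLU, the following is known.

**Theorem [10].** Two irreducible two-layer ReLU networks with the same function differ by a composition of the transformations $\pi$, $\rho_\lambda$ and $\psi_-$.

Here irreducibility requires, in particular, that different neurons have different zero hyperplanes. Dereich and Kassing [3] describe the ReLU representations of minimal width, and Ramakrishnan [11] classifies the symmetries of shallow ReLU networks with several outputs.

For other activations, Godfrey et al. [7] compute the linear maps that can be moved through an activation layer. The catalogues of [8, 13] add symmetries of groups of neurons, obtained by duplication, by cancellation, or from the even and odd parts of $\sigma$.

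Closest to our question is the work of Vlačić and Bölcskei [14]. They call a minimal linear dependency between a constant and shifted, dilated copies of $\sigma$ an affine symmetry, and they build a theory of identifiability on these dependencies. For the clipped ReLU they give the dependency in Example 2 below. We know of no earlier work that gives generators for the dependencies of a general piecewise linear activation, or determines their smallest length.

Our proofs borrow three ideas. The Koszul relations of commutative algebra [5] are behind Theorem 1. Sumsets are a standard source of point sets with many copies of a pattern [6]. Restricting coincidences by algebraic independence is a method from discrete tomography [9].

## 3 Two-layer piecewise linear regression networks

We use two reductions, both available for any activation.

(R1) A neuron with $v_j=0$ or with constant $\mathsf n_j$ is removed, and its contribution is added to $\mathsf N$.

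(R2) Two neurons with the same pre-activation are merged by adding their outgoing weights.

From now on, a network is **irreducible** if neither step applies. One might expect that an activation with many irregularly placed kinks has no further symmetries.

**Working hypothesis:** For a suitable piecewise linear activation, irreducible networks with the same function differ only by $\pi$.

The hypothesis will turn out to fail at width $r$ for every activation. For almost every activation with many kinks, it holds below that width.

We first describe neurons by their kinks. For a non-constant affine map $g(t)=\alpha t+\beta$ we set
$$\sigma_g(y)=|\alpha|\,\sigma\Big(\frac{y-\beta}{\alpha}\Big)\equiv\sum_i c_i\,\big(y-g(t_i)\big)_+ . \tag{1}$$

**Definition 2.** *Let $F$ be the vector space of finite formal sums $a=\sum_g a_g[g]$ of non-constant affine maps. The length of $a$ is its number of non-zero coefficients. With $\delta_y$ the unit mass at $y$, let*
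$$\Phi(a)=\sum_g a_g\sum_i c_i\,\delta_{g(t_i)} .$$
*We call $a$ a relation if $\Phi(a)=0$.*

Choose one unit vector $\mathbf u$ on each line through the origin of $\mathbb R^d$. A non-constant pre-activation has the form $g^{-1}(\mathbf u\cdot\mathbf x)$ for exactly one pair $(\mathbf u,g)$, and its neuron is a multiple of $\sigma_g(\mathbf u\cdot \mathbf x)$. Collecting the multiples assigns to a network one element $a^{\mathbf u}\in F$ for each direction. These elements are unchanged by $\pi$, R1 and R2. Together with the network function, they determine an irreducible network up to $\pi$.

**Lemma 1.** *We have $f_{\mathbf W_1}\equiv f_{\mathbf W_2}$ if and only if $a_1^{\mathbf u}-a_2^{\mathbf u}$ is a relation for every $\mathbf u$.*

We construct relations by arranging $r^2$ kinks in a table, which we read once by rows and once by columns.

**Definition 3.** *A grid is a polynomial $B(s,t)=pst+qs+q't+\beta$. Its rows and columns are the affine maps $B_i=B(t_i,\cdot)$ and $B^j=B(\cdot,t_j)$. We set*
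$$E_B=\sum_{B_i\text{ non-constant}}c_i[B_i]\;-\sum_{B^j\text{ non-constant}}c_j[B^j],$$
*and call $B$ admissible if $E_B$ is a relation.*

**Lemma 2.** *Identifying a constant map with its value, we have*
$$\Phi(E_B)=C\Big(\sum_{B^j\text{ constant}}c_j\,\delta_{B^j}-\sum_{B_i\text{ constant}}c_i\,\delta_{B_i}\Big).$$
*In particular, $B$ is admissible if $C=0$ or if no row or column is constant.*

An admissible grid gives an equioutput transformation, which we call an **exchange**. For a scalar $v$ and a non-constant affine function $\mathsf n$, it replaces the neurons $vc_i\,\sigma_{B_i}(\mathsf n(\mathbf x))$ by the neurons $vc_j\,\sigma_{B^j}(\mathsf n(\mathbf x))$ and corrects $\mathsf N$. Constant rows and columns are omitted. The grid $B=s+\lambda t$ with $\lambda\ne0$ gives
$$|\lambda|\sum_{i=1}^r c_i\,\sigma\Big(\frac{y-t_i}{\lambda}\Big)\;\equiv\;\sum_{j=1}^r c_j\,\sigma(y-\lambda t_j). \tag{2}$$
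We call this exchange a **block rescaling**. For ReLU it is $\rho_\lambda$ when $\lambda>0$ and $\psi_-$ when $\lambda=-1$. For $r\ge2$ it is situation-dependent, since the biases in a block must match $\lambda$.

With $\lambda=2$, the two sides of (2) give irreducible networks of width $r$ that do not differ by a permutation. So the working hypothesis fails for every $\sigma$.

**Example 1.** *For $\sigma(y)=(y)_++2(y-1)_+$ and $\lambda=2$, we get*
$$2\sigma\big(\tfrac y2\big)+4\sigma\big(\tfrac{y-1}2\big)=\sigma(y)+2\sigma(y-2).$$
*Both sides have kinks $0,1,2,3$ with jumps $1,2,2,4$.*

**Example 2.** *The clipped ReLU $\sigma(y)=(y)_+-(y-1)_+$ has $C=0$. The grid $B=s(1+t)/2$ has one constant row and gives the identity $\sigma(y)=\frac12\sigma(2y)+\frac12\sigma(2y-1)$ from [14].*

We call a family of exchanges **complete** if any two networks with the same function are connected by finitely many steps, each of which is $\pi$, R1, R2, a member of the family, or the inverse of one of these. The intermediate networks may be wider than the two given ones.

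**Theorem 1.** *Let $\sigma$ be a piecewise linear activation.*

*(i) If $C\neq0$, then the block rescalings are complete.*

*(ii) If $C=0$, the kinks are rational and $\sum_i c_it_i\neq0$, then the exchanges are complete, but the block rescalings are not.*

*(iii) If $C=0$, the kinks are rational and $\sum_i c_it_i=0$, then the exchanges are not complete.*

Part (i) makes no assumption on the kinks, and for ReLU it returns the generators of [10]. Part (ii) covers ReLU6, hard tanh, hard sigmoid and soft thresholding. The two equations in (iii) say that $\sigma$ agrees with a single affine function outside a bounded interval, as the hat function does. For rational kinks, exchanges are therefore complete exactly when $\sigma$ is not of this form.

Theorem 1 leaves open whether many exchanges can combine into a much shorter relation. Short relations do exist for special activations: equally spaced kinks with equal jumps give a reflection relation of length two. The next theorem rules them out for kinks in general position.

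**Theorem 2.** *Let $r\ge5000$, let the kinks be algebraically independent over $\mathbb Q$, and let the jumps be arbitrary. Then every relation of length at most $2r$ is a multiple of $E_B$ for an admissible grid $B$. The shortest non-zero relation has length $2r$ if $C\ne0$ and the jumps are pairwise different, and length $2r-2$ otherwise.*

**Corollary 1.** *In the setting of Theorem 2, suppose that $C\neq0$ and that the jumps are pairwise different. Consider two irreducible networks of widths $m_1,m_2$ with the same function.*

*(i) If $m_1+m_2<2r$, then they differ by $\pi$.*

*(ii) If $m_1+m_2=2r$, then they differ by $\pi$, or their neurons together are the $2r$ neurons of a single exchange, with a change of sign for each neuron moved to the other side of the identity.*

Indeed, the relations $a_1^{\mathbf u}-a_2^{\mathbf u}$ have total length at most $m_1+m_2$. So either all of them vanish, or exactly one is non-zero and has length $2r$.

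For each $r\geq 5000$, the assumptions of the corollary hold for almost every choice of kinks and jumps. We have not optimized the constant $5000$. Without it, we have the following bound.

**Proposition 1.** *For any $r$, if the kinks and jumps are algebraically independent over $\mathbb Q$, then the shortest non-zero relation has length between $r$ and $2r$.*

All proofs are in the appendix.

## 4 Deep neural networks

For $\lambda>0$, the two sides of (2) have the same slope as $y\to-\infty$, so they differ by a constant. This constant can be moved into the biases of the next layer. Block rescalings with $\lambda>0$ therefore act in every hidden layer of a deep network, with $v$ a vector of outgoing weights, and no linear neuron is needed.

The lower bounds are specific to two layers. In a deeper layer, a pre-activation may stay within one linear piece of $\sigma$ for all inputs, as observed for ReLU in [10]. Many kinks do not prevent this.

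**Example 3.** *Let $\sigma$ be bounded, and consider a neuron in the second hidden layer whose bias lies inside a piece of non-zero slope. If its incoming weights are small enough, then its pre-activation stays in a compact subset of the interior of that piece. These weights can then be multiplied by any $\lambda$ close to $1$, with the outgoing weights divided by $\lambda$ and the next biases corrected. This rescales a single neuron, whatever the value of $r$.*

## 5 Conclusion

The rescaling and the flip of a ReLU neuron are the smallest instance of an identity shared by all piecewise linear activations. When the outer slopes differ, this identity accounts for every symmetry of a two-layer network beyond permuting, merging and removing neurons. Additional kinks can postpone it to width $r$ but no further, and many generic kinks postpone all such symmetries that far. We leave open the exact shortest length for small $r$, and completeness when $C=0$ and the kinks are not rational.

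## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By (1),
$$f_{\mathbf W_1}(\mathbf x)-f_{\mathbf W_2}(\mathbf x)\equiv\sum_{\mathbf u}\sum_y\Phi(a_1^{\mathbf u}-a_2^{\mathbf u})(\{y\})\;(\mathbf u\cdot\mathbf x-y)_+ .$$
The finitely many hyperplanes $\mathbf u\cdot\mathbf x=y$ in this sum are pairwise different, so each contains a point that lies on no other. The sum is differentiable at that point only if the corresponding coefficient vanishes, as in [10, Lemma 2]. Hence the sum is affine exactly when all coefficients vanish. □

*Proof of Lemma 2.* Extend the formula for $\Phi$ to constant maps, so that the constant $y$ is sent to $C\delta_y$. Summing over all rows and all columns gives
$$\Phi\Big(\sum_i c_i[B_i]\Big)=\sum_{i,j}c_ic_j\,\delta_{B(t_i,t_j)}=\Phi\Big(\sum_j c_j[B^j]\Big).$$
Separating the constant rows and columns gives the claim. □

## B Proof of Theorem 1

*Reduction to algebra.* Write $\mathsf n(\mathbf x)=G^{-1}(\mathbf u\cdot\mathbf x)$ with $G$ affine. An exchange with grid $B$ and function $\mathsf n$ changes $a^{\mathbf u}$ by a multiple of $E_{G\circ B}$. Conversely, any such multiple can be added. To do so, insert the row neurons together with their negatives by reversing R1 and R2, and exchange one of the two copies.

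Let $Z$ be the span of all $E_B$ with $B$ admissible. Let $Z_0$ be the span of those with $B=\alpha s+\alpha't+\beta$ and $\alpha,\alpha'\ne0$. By Lemma 1, the exchanges are complete if and only if $Z=\ker\Phi$, and the block rescalings are complete if and only if $Z_0=\ker\Phi$.

Let $R$ be the ring of finitely supported real measures on $\mathbb R$ under convolution, and write $z^y$ for $\delta_y$. Writing $[\alpha t+\beta]=z^\beta e_\alpha$ makes $F$ a free $R$-module with basis $(e_\alpha)_{\alpha\ne0}$. The map $\Phi$ is $R$-linear, with
$$\Phi(e_\alpha)=\mu_\alpha:=\sum_i c_iz^{\alpha t_i}.$$
For $B=\alpha s+\alpha't+\beta$ we have $E_B=z^\beta(\mu_\alpha e_{\alpha'}-\mu_{\alpha'}e_\alpha)$. So $Z_0$ is a submodule, and by bilinearity
$$\Phi(a')\,a-\Phi(a)\,a'\in Z_0\qquad\text{for all }a,a'\in F. \tag{3}$$

*Part (i).* Take $B=(s-t_1)(t-\gamma)$, where $\gamma$ is not a kink. Its only constant row is $B_1=0$, and it has no constant column. By Lemma 2, the element $a'=-E_B/(c_1C)$ satisfies $\Phi(a')=1$. Then (3) shows that every relation $a$ lies in $Z_0$.

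*Preparation for (ii) and (iii).* Now let $C=0$ and let the kinks be rational. Replacing $\sigma(y)$ by $L\sigma(y/L)$ multiplies the kinks by $L$ and keeps the jumps. It only reparametrizes the neurons and the exchanges. We may therefore assume that the kinks are integers.

Let $\mathfrak m\subset R$ be the ideal of measures of total mass zero, which is spanned by the differences $z^{q'}-z^q$. Let $I=\Phi(F)\subseteq\mathfrak m$, and put $M=\sum_i c_it_i$. Define an $\mathbb R$-linear map
$$\theta:F\to\mathfrak m,\qquad\theta([\alpha t+\beta])=z^\alpha-1 .$$
Its kernel is $\mathfrak mF$. The rows and columns of a grid have slopes $pt_i+q'$ and $pt_j+q$, so
$$\theta(E_B)=\mu_p\,(z^{q'}-z^q),\qquad\text{where }\mu_0=C=0 .$$
Since all grids are admissible, we obtain
$$\theta(Z_0)=0,\qquad\theta(Z)=I\mathfrak m\subseteq\mathfrak m^2. \tag{4}$$

*The negative statements.* Write $\mu_1=(z-1)^kP(z)$, where $P$ is a Laurent polynomial with $P(1)\ne0$. Then $k\ge1$, and $k\geq2$ exactly when $M=0$. The element
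$$a^*=P(z)\,e_2-(z+1)^kP(z^2)\,e_1$$
is a relation, and
$$\theta(a^*)=P(1)\big((z^2-1)-2^k(z-1)\big)\ne0 .$$
By (4), $a^*\notin Z_0$. The first moment $z^y\mapsto y$ vanishes on $\mathfrak m^2$ and takes the value $P(1)(2-2^k)$ on $\theta(a^*)$. So $a^*\notin Z$ if $k\ge2$. This proves (iii) and the second claim of (ii).

*Completeness in (ii).* Let $M\ne0$. We proceed in three steps.

First, we show $I=\mathfrak m$. Let $Q$ generate the ideal of $\mathbb R[z,z^{-1}]$ that is generated by $\mu_n=\mu_1(z^n)$, $n=1,2,\dots$. Then $Q\in I$. If $\zeta\in\mathbb C\setminus\{0\}$ is a root of $Q$, then all positive powers of $\zeta$ are roots of $\mu_1$, so $\zeta^n=1$ for some $n\geq1$. As $1$ is a simple root of $\mu_1$, the root $\zeta$ is simple for $\mu_n$ and hence for $Q$. Thus $Q$ divides $z^L-1$ for some $L\ge1$, and $z^L-1\in I$. The automorphisms $z^y\mapsto z^{\lambda y}$, $\lambda\neq0$, permute the $\mu_\alpha$ and so preserve $I$. Hence $I$ contains every $z^y-1$.

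Second, we reduce to relations in $\mathfrak mF$. Since the kinks are integers, $z^\beta\mu_\alpha-M(z^\alpha-1)\in\mathfrak m^2$. So $\Phi(a)-M\theta(a)\in\mathfrak m^2$ for all $a\in F$. A relation $a$ therefore satisfies $\theta(a)\in\mathfrak m^2=\theta(Z)$. After subtracting an element of $Z$, we may assume that $a=\sum_lA_le_{\alpha_l}$ with all $A_l\in\mathfrak m$.

Third, we show that such a relation lies in $Z_0$. The exponents in the $A_l$ and $\mu_{\alpha_l}$ generate a free abelian group $\Lambda\subset\mathbb R$ with a finite basis $(\lambda_n)$. Put $\xi_n=z^{\lambda_n}-1$, and choose $\omega_n\in F$ with $\Phi(\omega_n)=\xi_n$. Write $A_l=\sum_nA_{ln}\xi_n$ in the Laurent polynomial ring $\mathbb R[\Lambda]$. By (3), $\xi_ne_{\alpha_l}-\mu_{\alpha_l}\omega_n\in Z_0$. Hence
$$a-\sum_nP_n\omega_n\in Z_0,\qquad\text{where }P_n=\sum_lA_{ln}\mu_{\alpha_l}\in\mathbb R[\Lambda].$$
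Applying $\Phi$ gives $\sum_nP_n\xi_n=0$.

The $\xi_n$ form a regular sequence in $\mathbb R[\Lambda]$, so their Koszul complex is exact in degree one [5, Chapter 17]. This means that $P_n=\sum_{n'}Q_{nn'}\xi_{n'}$ for a skew-symmetric matrix $(Q_{nn'})$ over $\mathbb R[\Lambda]$. By (3) again,
$$\sum_nP_n\omega_n=\sum_{n<n'}Q_{nn'}\,(\xi_{n'}\omega_n-\xi_n\omega_{n'})\in Z_0 .$$
So $a\in Z_0$. □

## C Affine copies of algebraically independent kinks

In this section the kinks are algebraically independent over $\mathbb Q$, and a map always means a non-constant affine map. We say that $g$ **passes through** the point $g(t_i)$ with **label** $i$. For a field $K$ and a set $J$ of labels, we write $K(t_J)=K(t_j:j\in J)$.

**Lemma 3.** *For pairwise different labels $i,j,k$, the ratio $(t_i-t_j)/(t_i-t_k)$ determines $(i,j,k)$. Two different maps pass through at most two common points. If $a\ne0$ and $\Phi(a)$ is supported on at most one point, then $a$ has length at least $(r+1)/2$.*

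*Proof.* Equal ratios are equal as rational functions. Unique factorization then determines $\{i,j\}$ and $\{i,k\}$, and hence the triple.

Maps preserve ratios. So two maps with three common points pass through them with the same labels, and are equal.

For the last claim, fix a map occurring in $a$. At least $r-1$ of its points lie on other maps of $a$, and each of those covers at most two. □

**Lemma 4.** *Let $K\subset\mathbb R$ be a field of transcendence degree at most $\tau$ over $\mathbb Q$, and let $L\ge1$. There is a set $X$ of at most $\tau L$ labels such that $t_i$ is transcendental over $K(t_J)$ whenever $i\notin X\cup J$ and $|J|<L$.*

*Proof.* Call a set of labels a circuit if its kinks form a minimal algebraically dependent set over $K$. Let $X$ be the union of all circuits of size at most $L$. If $t_i$ is algebraic over $K(t_J)$ with $i\notin J$, then $J\cup\{i\}$ contains a circuit through $i$. So $X$ has the required property.

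Write $X$ as a union of $n$ such circuits, each containing a label that is absent from the earlier ones. By induction, the kinks of these $n$ labels are algebraic over the field generated by $K$ and the other kinks of $X$. The transcendence degree of $K(t_X)$ over $\mathbb Q$ is thus at most $\tau+|X|-n$. It is also at least $|X|$. Hence $n\le\tau$ and $|X|\leq\tau L$. □

**Lemma 5.** *Let $g\neq h$ be maps, let $l_1,l_2,l_3$ be pairwise different labels, and suppose $h(t_{l_1})=g(t_i)$. Let $K'$ be a field containing the coefficients of $g$, the values $h(t_{l_2})$ and $h(t_{l_3})$, and every $t_{l_k}$ with $l_k\neq i$. Then $t_i$ is algebraic over $K'$.*

*Proof.* Put $y_k=h(t_{l_k})$. Since $h$ is affine,
$$(t_{l_2}-t_{l_3})\,g(t_i)+(t_{l_3}-t_{l_1})\,y_2+(t_{l_1}-t_{l_2})\,y_3=0 .$$
If $i\in\{l_2,l_3\}$, this is a quadratic equation for $t_i$ over $K'$ whose leading coefficient is, up to sign, the slope of $g$.

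Otherwise $h$ has coefficients in $K'$, and $h(t_{l_1})=g(t_i)$ is a polynomial equation for $t_i$ over $K'$. It is non-trivial for $l_1\ne i$ because $g$ is non-constant, and for $l_1=i$ because $g\ne h$. □

The next lemma shows why grids must appear.

**Lemma 6.** *Let $g_1,g_2,g_3$ be different maps. There are a set $X$ of at most $36$ labels and a grid $B$, depending on both variables, with the following property. If a map $h\notin\{g_1,g_2,g_3\}$ satisfies*
$$h(t_{l_k})=g_k(t_{i_k})\qquad(k=1,2,3)$$
*with pairwise different $l_k$ and with all $i_k\notin X$, then $h$ is a row of $B$.*

*Proof.* Let $K$ be generated by the six coefficients of the $g_k$, and take $X$ from Lemma 4 with $L=6$. If there is no map $h$ as in the statement, any such grid will do. Otherwise consider one.

Suppose the $i_k$ are not all equal. Then one of them, say $i_1$, differs from both others. Lemma 5 makes $t_{i_1}$ algebraic over $K(t_J)$ for $J=\{i_2,i_3,l_1,l_2,l_3\}\setminus\{i_1\}$. This contradicts $i_1\notin X$. Hence $i_1=i_2=i_3=:i$.

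At least two of the $l_k$ differ from $i$, say $l_2$ and $l_3$. Let $B$ be the unique grid with $B^{l_2}=g_2$ and $B^{l_3}=g_3$. It depends on both variables. Its row $B_i$ agrees with $h$ at $t_{l_2}$ and $t_{l_3}$, so $h=B_i$.

It remains to show that $B$ does not depend on $h$. The equation $B(t_i,t_{l_1})=g_1(t_i)$ is polynomial in $t_i$ over $K(t_J)$, where now $J=\{l_1,l_2,l_3\}\setminus\{i\}$. It therefore holds identically in $t_i$. There are two cases.

(a) If $l_1\ne i$, then $g_1=B^{l_1}$. The slopes $pt_{l_k}+q$ of the $g_k$ are all equal or pairwise different. Moreover,
$$g_1-g_2=\frac{t_{l_1}-t_{l_2}}{t_{l_1}-t_{l_3}}\,(g_1-g_3).$$
By Lemma 3, the $g_k$ determine $(l_1,l_2,l_3)$ and hence $B$.

(b) If $l_1=i$, then $g_1(s)=B(s,s)$, so $p=0$ and $q'\ne0$. The maps $g_2,g_3$ have slope $q$, while $g_1$ has slope $q+q'\ne q$. For $k=2,3$ we have $g_1(s)-g_k(s)=q'(s-t_{l_k})$. So the $g_k$ determine $l_2,l_3$ and hence $B$.

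The three slopes decide which case occurs and, in case (b), which map plays the role of $g_1$. So $B$ is the same for all $h$. □

## D Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Let $a\neq0$ be a relation, and let $S$ be the set of maps with $a_g\ne0$, where $|S|\le2r$. Since $\Phi(a)=0$, every point on a member of $S$ lies on at least two members.

**Step 1: $S$ contains at least $48$ rows of one grid.** At each point, arrange the members of $S$ passing through it in a cycle. Then every $h\in S$ has a successor, different from $h$, at each of its $r$ points. By Lemma 3, no map is the successor of $h$ at more than two points. We can thus select $D=\lceil r/2\rceil$ points of $h$ with pairwise different successors. Let $h$ vote for every three-element set of these successors.

Some set $\{g_1,g_2,g_3\}$ receives at least
$$|S|\binom D3\Big/\binom{|S|}3\;\ge\;\frac{(D-2)^3}{|S|^2}\;\ge\;\frac{(r-4)^3}{32r^2}\;>\;155$$
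votes. Take $X$ and $B$ from Lemma 6. For each $k$ and each $i\in X$, only one member of $S$ has successor $g_k$ at the point $g_k(t_i)$. After discarding at most $3\cdot36=108$ voters, at least $48$ remain, and they satisfy the hypothesis of Lemma 6. They are rows of $B$.

Composing all maps on the left with one affine bijection preserves relations and grids. We may therefore assume
$$B=s+\lambda t\ \ (\lambda\neq0)\qquad\text{or}\qquad B=(s-\gamma)(t-\gamma'). \tag{5}$$
In both forms the rows are pairwise different, and so are the columns. At most one row and one column are constant, and their value is $0$. If $B$ is not symmetric, then no non-constant row equals a column, because they have different slopes in the first form and different zeros in the second.

Apply Lemma 4 with $L=9$ to $K=\mathbb Q(\lambda)$ or $K=\mathbb Q(\gamma,\gamma')$. Let $A$ be the complement of the resulting set of labels, so $|A|\ge r-18$. Rows and columns with index in $A$ are non-constant. We call a cell $(i,j)\in A^2$ with $i\ne j$ **good**, and likewise its point $B(t_i,t_j)$.

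**Step 2: the only rows and columns through the point of a good cell $(i,j)$ are $B_i$ and $B^j$.** Suppose $B(t_i,t_j)=B(t_{i'},t_{j'})$ for arbitrary labels $i',j'$. If $i\notin\{i',j'\}$, then $t_i\in K(t_j,t_{i'},t_{j'})$ because $B^j$ is non-constant. This is impossible, so $i\in\{i',j'\}$. In the same way $j\in\{i',j'\}$.

Hence $(i',j')$ equals $(i,j)$ or $(j,i)$. In the latter case $B$ is symmetric, since $t_i$ and $t_j$ are algebraically independent over $K$. Then $B_j=B^j$ and $B^i=B_i$, so no further map appears. We also see that a good point belongs to at most two cells.

**Step 3: any other map passes through at most three good points.** Let $h$ be neither a row nor a column. Suppose it passes through three different good points, with labels $l_k$ and cells $(i_k,j_k)$ for $k=1,2,3$.

Assume that some label occurs in just one of the three cells, say $i_1$. Apply Lemma 5 with $g=B^{j_1}$ and $K'=K(t_J)$, where
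$$J=\{j_1,i_2,j_2,i_3,j_3,l_1,l_2,l_3\}\setminus\{i_1\}.$$
It makes $t_{i_1}$ algebraic over $K(t_J)$, contradicting $i_1\in A$. If the label is $j_1$, we use $g=B_{i_1}$ instead.

So every label that occurs does so in at least two cells. View the three cells as edges between labels. There are no loops, and at most two cells join the same pair. The three edges must therefore form a triangle.

If $h$ passed through four good points, every three of their four edges would form a triangle. The third and fourth edges would then join the same pair, so they could not lie in a common triangle. This is a contradiction.

**Step 4: the coefficients.** Call a cell in $A^2$ spoiled if it is diagonal, or if its point lies on a member of $S$ that is neither a row nor a column. By Steps 2 and 3, at most $r+6|S|\le13r$ cells are spoiled.

At the point of an unspoiled cell $(i,j)$, only $B_i$ and $B^j$ can contribute to $\Phi(a)$. They pass through it with the different labels $j$ and $i$, so they are different maps. Thus $a_{B_i}c_j+a_{B^j}c_i=0$, that is,
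$$\frac{a_{B_i}}{c_i}=-\frac{a_{B^j}}{c_j}. \tag{6}$$

Since $13r<14|A|$, some column of $A^2$ has at most $13$ spoiled cells. So the left side of (6) takes one value $\kappa$ for all but at most $13$ indices $i\in A$. Likewise the right side takes one value for all but at most $13$ indices $j\in A$. The two values agree, because $(|A|-13)^2>13r$. Hence
$$a_{B_i}=\kappa c_i\quad\text{and}\quad a_{B^j}=-\kappa c_j$$
hold for all but at most $31$ indices each.

Since $S$ contains $48$ rows, $\kappa\ne0$. The grid is not symmetric, since $B_i=B^i$ would give $\kappa=-\kappa$. Its non-constant rows and columns are therefore pairwise different.

It follows that $a$ and $\kappa E_B$ have at least $2r-62$ non-zero terms in common. Both have length at most $2r$, so $a-\kappa E_B$ has length at most $124$. By Lemma 2, its image under $\Phi$ is supported in $\{0\}$. Lemma 3 now gives $a=\kappa E_B$. In particular, $B$ is admissible.

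**Step 5: the shortest length.** For a non-symmetric grid of the form (5), the length of $E_B$ is $2r$ minus the number of constant rows and columns. It is thus at least $2r-2$, and (2) with $\lambda=2$ attains $2r$.

Suppose $C\ne0$ and some row or column is constant. By Lemma 2, the grid is then admissible exactly when $B=(s-t_k)(t-t_l)$ with $c_k=c_l$, where $k\ne l$ because $B$ is not symmetric. Such a grid gives length $2r-2$. If $C=0$, the grid $(s-t_1)(t-t_2)$ is admissible and also gives length $2r-2$. □

*Proof of Proposition 1.* The upper bound is (2) with $\lambda=2$. For the lower bound, let $S$ be the set of maps in a non-zero relation. The measures $\Phi([g])$, $g\in S$, are the columns of a matrix whose entries are $0$ or one of the $c_i$. They are linearly dependent, so all minors of order $|S|$ vanish. By algebraic independence, these minors vanish as polynomials in the $c_i$.

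Hence $S$ also supports a non-zero relation for the jumps $c_1=\dots=c_r=1$. In that relation, every point on a map with positive coefficient lies on a map with negative coefficient, and conversely. By Lemma 3 there are at least $r/2$ maps of each sign, so $|S|\ge r$. □
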